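\documentclass[12pt,journal,letterpaper,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\K}{\mathcal{K}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Lpl}{\mathcal{L}}
\newcommand{\bsym}[1]{\boldsymbol{#1}}
\newcommand{\ind}[1]{\boldsymbol{1}_{\{#1\}}}
\newcommand{\ol}[1]{\overline{#1}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Joint Laplace Transform Formula for Ages
of Information in a Multi-source M/G/1/1 Pushout Server}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several sources send status updates through one server, their
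ages of information~(AoIs) are in general dependent.
Jiang and Miyoshi found the joint Laplace transform of the stationary
AoIs for a pushout server with independent Poisson sources and
independent service times whose distributions may depend on the source.
Their derivation applies the Palm calculus to the output of the
server.
We give a short elementary proof of their formula under the same
assumptions.
Read backward from the observation time, the input is a sequence of
independent and identically distributed pairs, and each AoI is the
waiting time for one label in that sequence.
Conditioning on the first pair gives a recursion over the sets of
sources, and the formula is the iterate of this recursion.
The recursion also gives the transform for any subset of the sources
and the covariance of any two AoIs.
\end{abstract}

\section{Introduction}\label{sec:intro}

A monitor that tracks a remote source is useful only as long as what it
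displays is recent.
The \textit{age of information~(AoI)} measures this by the difference
between the present time and the timestamp of the displayed update.
If several sources compete for a server, an update of one monitor may
come at the expense of another, so that a cost involving several
monitors generally depends on the joint distribution of their AoIs.
A basic model of such competition is the pushout server, in which every
new packet displaces the one in service.
For this server with independent M/G inputs, the main theorem of Jiang
and Miyoshi~\cite[Theorem~2]{JM} expresses the joint Laplace transform
of the stationary AoIs as a sum of products over all orderings of the
sources.
The purpose of this paper is to show that the formula follows from
conditioning on a single packet, the last one generated before the
observation time.

\subsection{Related work}

The queueing analysis of the AoI goes back to~\cite{KYG}, and we refer
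to~\cite{Survey} for an overview.
For the multi-source pushout server with Poisson inputs, the mean AoI is
given in~\cite{YK} for exponential service times and in~\cite{NT} for a
general service time distribution shared by the sources.
For a single source, the distribution of the AoI is studied
in~\cite{IMTT,KKZ}, which also cover renewal inputs and decompose the
AoI into independent components.

The dependence among sources was examined in~\cite{JTWY} for two
sources with exponential service times.
There, the AoI at an update epoch is written as a sum of inter-update
times reaching back to the last update of the source, plus a service
time.
The general formula of~\cite{JM} is proved in several stages.
The output is first shown to be a stationary marked point process.
The Palm inversion formula then expresses the transform through the
random order of the latest updates.
This expression is factorized at the update epochs, and the factors are
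evaluated by Neveu's exchange formula, a busy period calculation and
nested geometric series.
Abd-Elmagid and Dhillon~\cite[Theorem~3]{AD} later obtained the joint
moment generating function for any set of sources from differential
equations for stochastic hybrid systems, but for exponential service
times only.
We know of no proof other than that of~\cite{JM} which covers general
service times.

The devices used below have precedents in other models.
Reading an independent sequence backward is a standard way to describe
a stationary state~\cite{DF}.
A close example is the move-to-front rule, whose stationary
probabilities are products along a permutation~\cite{Hendricks} and
which has been analyzed through the coupon collector's
problem~\cite{Phatarfod} and backward coupling~\cite{Fill}.
In the AoI literature, coupon collecting appears in~\cite{RM} for a
slotted wireless network, time reversal in~\cite{RL} for a Markovian
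model, and recursions over sets of nodes in~\cite{Gossip,NIA} for
memoryless networks.

\subsection{Contribution}

We reprove \cite[Theorem~2]{JM} for any number of independent Poisson
sources and arbitrary source-dependent service time distributions.
The formula is due to~\cite{JM}, and our contribution is the proof.
Its main observation is that the observation time cuts off the service
of the latest packet in the same way as each arrival cuts off the
service of its predecessor.
With Poisson inputs, all past packets thus have independent exponential
times in which to finish, and the vector of AoIs satisfies a one-step
distributional identity.
We use only two textbook properties of Poisson processes, stated in
Section~\ref{sec:model}.
No Palm probability, output process or busy period is needed.
In particular, we do not use the identity for general stationary
systems in \cite[Theorem~1]{JM}, whose applications to other systems
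are outside our scope.

\subsection{Organization}

Section~\ref{sec:model} defines the system and establishes the one-step
identity.
Section~\ref{sec:transform} proves the formula
in~\ref{subsec:formula} and draws consequences for one and two sources
in~\ref{subsec:cov}.
Section~\ref{sec:conclusion} concludes the paper.

\section{Multi-source M/G/1/1 pushout server}\label{sec:model}

We keep the model and the notation of~\cite{JM}.
Let $\K=\{1,\ldots,K\}$ be the set of sources.
Packet~$n\in\Z$ is generated at time~$T_n$ by source~$c_n\in\K$ and
requires service time~$S_n\in[0,\infty)$, where
$\cdots<T_{-1}<T_0\le0<T_1<\cdots$.

\begin{assumption}\label{asm}
\begin{enumerate}
\item The sources generate packets according to independent
  homogeneous Poisson processes on $\R$ with
  intensities~$\lambda_1,\ldots,\lambda_K\in(0,\infty)$.
\item Given all generation times and sources, the service times are
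  independent, and that of a source~$k$ packet has a distribution
  depending only on $k$, with Laplace transform~$\Lpl_{S,k}$.
\end{enumerate}
\end{assumption}

Put $\lambda=\sum_{k\in\K}\lambda_k$.
We use the following two standard facts (see, e.g.,
\cite[Chapters~3, 5 and~7]{LP}).
\begin{itemize}
\item By the superposition and marking theorems, $\{T_n\}_{n\in\Z}$ is
  a Poisson process of intensity~$\lambda$, and the marks $(c_n,S_n)$
  are independent and identically distributed~(i.i.d.) and independent
  of this process, with $\Prb(c_n=k)=\lambda_k/\lambda$.
\item By the interval theorem applied to the reflected process, the
  lengths $-T_0$, $T_0-T_{-1}$, $T_{-1}-T_{-2},\ldots$ are i.i.d.\
  exponential with rate~$\lambda$.
\end{itemize}

Packet~$n$ enters service at $T_n$.
It is delivered to the monitor of source~$c_n$ at $T_n+S_n$ if
$T_n+S_n\le T_{n+1}$, and is otherwise pushed out and lost.
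Deliveries occur in the order of generation, so the AoI of source~$k$ is
\begin{equation}\label{eq:AoI}
  A_k(t)
  = t-\sup\bigl\{T_n : c_n=k,\ T_n+S_n\le\min(T_{n+1},t)\bigr\},
  \quad t\in\R.
\end{equation}
This is the process defined by \cite[eqs.~(2) and~(12)]{JM}.
Since the input is stationary and \eqref{eq:AoI} commutes with time
shifts, it suffices to study $\bsym{A}=(A_1(0),\ldots,A_K(0))$.

For $n=0,1,2,\ldots$, define
\[
  X_n=\min(T_{-n+1},0)-T_{-n},
  \qquad
  Y_n=\begin{cases}
        c_{-n}, & S_{-n}\le X_n,\\
        0,      & S_{-n}>X_n.
      \end{cases}
\]
Thus $X_n$ is the time available to packet~$-n$ up to time~$0$, and the
label~$Y_n$ records the source of the packet if that time is
sufficient.
We also write
\[
  g_k(s)=\lambda_k\,\Lpl_{S,k}(s+\lambda)>0,
  \quad s\ge0,\ k\in\K.
\]

\begin{lemma}\label{lem:step}
Under Assumption~\ref{asm},
\begin{equation}\label{eq:pair}
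  \Exp\bigl[e^{-sX_0}\,\ind{Y_0=k}\bigr]=\frac{g_k(s)}{s+\lambda},
  \quad s\ge0,\ k\in\K.
\end{equation}
Moreover, $\bsym{A}$ is almost surely~(a.s.) finite, and there is a
vector $\bsym{A}'=(A_1',\ldots,A_K')$, distributed as $\bsym{A}$ and
independent of $(X_0,Y_0)$, such that a.s.
\begin{equation}\label{eq:step}
  A_k(0)=X_0+\ind{Y_0\ne k}\,A_k',
  \quad k\in\K.
\end{equation}
\end{lemma}

\begin{IEEEproof}
By the two facts above, the pairs $(X_n,Y_n)$, $n\ge0$, are i.i.d., and
$X_0$ is exponential with rate~$\lambda$ and independent of
$(c_0,S_0)$.
Hence the left-hand side of \eqref{eq:pair} equals
\[
  \frac{\lambda_k}{\lambda}\,
  \Exp\biggl[\int_{S_0}^\infty\lambda\,e^{-(s+\lambda)x}\,\dd x
    \biggm| c_0=k\biggr]
  =\frac{g_k(s)}{s+\lambda}.
\]
In particular $\Prb(Y_0=k)>0$, so that $N_k=\min\{n\ge0 : Y_n=k\}$ is
a.s.\ finite.
At $t=0$, no packet with a positive index meets the conditions in
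\eqref{eq:AoI}, and packet~$-n$ meets them exactly when $Y_n=k$.
Therefore
\begin{equation}\label{eq:sum}
  A_k(0)=-T_{-N_k}=X_0+X_1+\cdots+X_{N_k},
  \quad k\in\K.
\end{equation}
Let $\bsym{A}'$ be obtained by the same rule from the shifted sequence
$\{(X_{n+1},Y_{n+1})\}_{n\ge0}$.
It is distributed as $\bsym{A}$ and is independent of $(X_0,Y_0)$.
The sum in \eqref{eq:sum} is $X_0$ if $Y_0=k$ and is $X_0+A_k'$
otherwise, which is \eqref{eq:step}.
\end{IEEEproof}

\begin{remark}
The interval $[T_0,T_1)$ covering the origin is length-biased, but only
its part before time~$0$ enters \eqref{eq:AoI}.
That part has the same distribution as the earlier intervals.
A packet still in service at time~$0$ simply receives the label~$0$,
like a lost one, so we never have to distinguish a busy server from an
idle one.
\end{remark}

\section{Joint Laplace transform of the AoIs}\label{sec:transform}

\subsection{Closed-form formula}\label{subsec:formula}

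For $\bsym{s}=(s_1,\ldots,s_K)\in[0,\infty)^K$ and a nonempty
$H\subset\K$, let
\[
  \ol{s}_H=\sum_{k\in H}s_k,\qquad
  \ol{\lambda}_H=\sum_{k\in H}\lambda_k,\qquad
  \Lpl_{S,H}=\frac{1}{\ol{\lambda}_H}\sum_{k\in H}\lambda_k\,\Lpl_{S,k}.
\]
We write $\sigma[H]$ for the set of orderings $(j_1,\ldots,j_{|H|})$ of
$H$ and, for such an ordering, $j[k]=\{j_k,\ldots,j_{|H|}\}$.
The joint Laplace transform of the AoIs of the sources in $H$ is
\[
  F_H=F_H(\bsym{s})
  =\Exp\biggl[\exp\biggl(-\sum_{k\in H}s_k\,A_k(0)\biggr)\biggr],
  \qquad F_\emptyset=1.
\]
The case $H=\K$ of the next statement is \cite[Theorem~2]{JM}.

\begin{theorem}[Cf.\ \cite{JM}]\label{thm:main}
For the pushout server under Assumption~\ref{asm}, every nonempty
$H\subset\K$ and every $\bsym{s}\in[0,\infty)^K$,
\begin{equation}\label{eq:main}
  F_H(\bsym{s})
  =\biggl(\prod_{k\in H}\lambda_k\biggr)
   \sum_{(j_1,\ldots,j_{|H|})\in\sigma[H]}\ \prod_{k=1}^{|H|}
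   \frac{\Lpl_{S,j_k}(\ol{s}_{j[k]}+\lambda)}
        {\ol{s}_{j[k]}+\ol{\lambda}_{j[k]}\,
         \Lpl_{S,j[k]}(\ol{s}_{j[k]}+\lambda)}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:step},
$\sum_{k\in H}s_kA_k(0)
 =\ol{s}_HX_0+\sum_{k\in H\setminus\{Y_0\}}s_kA_k'$.
Conditioning on $(X_0,Y_0)$ and using \eqref{eq:pair}, we get
\begin{align*}
  F_H
  &=\Exp\bigl[e^{-\ol{s}_HX_0}\,F_{H\setminus\{Y_0\}}\bigr]
   =\Exp\biggl[e^{-\ol{s}_HX_0}\biggl(
      F_H+\sum_{k\in H}\ind{Y_0=k}\,(F_{H\setminus\{k\}}-F_H)
    \biggr)\biggr]\\
  &=\frac{1}{\ol{s}_H+\lambda}\biggl(
      \lambda F_H+\sum_{k\in H}g_k(\ol{s}_H)\,(F_{H\setminus\{k\}}-F_H)
    \biggr).
\end{align*}
Solving for $F_H$ gives
\begin{equation}\label{eq:rec}
  F_H=\sum_{k\in H}
      \frac{g_k(\ol{s}_H)}{\ol{s}_H+\sum_{i\in H}g_i(\ol{s}_H)}\,
      F_{H\setminus\{k\}},
\end{equation}
where the denominator equals
$\ol{s}_H+\ol{\lambda}_H\,\Lpl_{S,H}(\ol{s}_H+\lambda)$ and is positive.
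An ordering of $H$ consists of a first element $j_1=k$ followed by an
ordering of $H\setminus\{k\}$.
Hence \eqref{eq:main} follows from \eqref{eq:rec} and $F_\emptyset=1$
by induction on $|H|$.
\end{IEEEproof}

\begin{remark}
The recursion~\eqref{eq:rec} is also convenient for computation.
Running it over all subsets evaluates $F_\K$ from $K\,2^{K-1}$ terms,
whereas \eqref{eq:main} contains $K!$ products.
\end{remark}

\subsection{Marginal transform and covariance}\label{subsec:cov}

It is noted in \cite[Remark~4]{JM} that recovering a marginal transform
from the formula for $H=\K$ is laborious unless $K$ is small.
In \eqref{eq:rec}, the sources outside $H$ appear only through
$\lambda$, so no such reduction is needed.
Below, $\Lpl_{S,k}^{(1)}$ is the derivative of $\Lpl_{S,k}$.

\begin{corollary}\label{crl}
For the pushout server under Assumption~\ref{asm},
\begin{equation}\label{eq:marginal}
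  \Exp\bigl[e^{-sA_k(0)}\bigr]
  =\frac{\lambda_k\,\Lpl_{S,k}(s+\lambda)}
        {s+\lambda_k\,\Lpl_{S,k}(s+\lambda)},
  \quad s\ge0,\ k\in\K,
\end{equation}
and, for distinct $i,j\in\K$,
\begin{equation}\label{eq:cov}
  \Cov\bigl(A_i(0),A_j(0)\bigr)
  =\frac{1}{\lambda_i\,\Lpl_{S,i}(\lambda)+\lambda_j\,\Lpl_{S,j}(\lambda)}
   \sum_{k\in\{i,j\}}
   \frac{\Lpl_{S,k}^{(1)}(\lambda)}{\Lpl_{S,k}(\lambda)}
  \le0.
\end{equation}
\end{corollary}

\begin{IEEEproof}
Equation~\eqref{eq:marginal} is \eqref{eq:rec} with $H=\{k\}$.
Its right-hand side is analytic near $s=0$, so all moments of $A_k(0)$
are finite, and $m_k=\Exp[A_k(0)]=1/g_k(0)$.
For $H=\{i,j\}$, \eqref{eq:rec} reads
\[
  (s_i+s_j)\,F_H
  =g_i(s_i+s_j)\,(F_{\{j\}}-F_H)+g_j(s_i+s_j)\,(F_{\{i\}}-F_H).
\]
Applying $\partial^2/\partial s_i\,\partial s_j$ at the origin, we find
\[
  -m_i-m_j
  =g_i'(0)\,m_i+g_j'(0)\,m_j
   -\bigl(g_i(0)+g_j(0)\bigr)\,\Exp[A_i(0)\,A_j(0)].
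\]
Since $m_i+m_j=(g_i(0)+g_j(0))\,m_im_j$, this is the equality in
\eqref{eq:cov}.
The inequality holds because each $\Lpl_{S,k}$ is nonincreasing.
\end{IEEEproof}

\begin{remark}
Formula~\eqref{eq:marginal} is \cite[Proposition~2]{JM}.
Formula~\eqref{eq:cov} agrees with \cite[Section~III-C]{JM} when $K=2$.
For exponential service times, the correlation of an arbitrary pair of
sources is treated in~\cite{AD}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have derived the formula of Jiang and Miyoshi for the multi-source
M/G/1/1 pushout server directly from the input process.
The stationary AoIs are the waiting times for the different labels in
one i.i.d.\ sequence, and removing the first term of that sequence
gives the recursion~\eqref{eq:rec}.
The sum over permutations in the formula lists the orders in which this
recursion can remove the sources.

\begin{thebibliography}{99}

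\bibitem{JM}
Y.~Jiang and N.~Miyoshi, ``Joint performance analysis of ages of
information in a multi-source pushout server,'' arXiv:2006.03404, 2020.
Statement and equation numbers refer to this preprint.

\bibitem{KYG}
S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often
should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012,
pp.~2731--2735.

\bibitem{Survey}
R.~D. Yates, Y.~Sun, D.~R. Brown~III, S.~K. Kaul, E.~Modiano, and
S.~Ulukus, ``Age of information: An introduction and survey,''
arXiv:2007.08564, 2020.

\bibitem{YK}
R.~D. Yates and S.~K. Kaul, ``The age of information: Real-time status
updating by multiple sources,'' \emph{IEEE Trans. Inf. Theory},
vol.~65, no.~3, pp.~1807--1827, 2019.

\bibitem{NT}
E.~Najm and E.~Telatar, ``Status updates in a multi-stream M/G/1/1
preemptive queue,'' in \emph{Proc. IEEE INFOCOM Workshops}, 2018,
pp.~124--129.

\bibitem{IMTT}
Y.~Inoue, H.~Masuyama, T.~Takine, and T.~Tanaka, ``A general formula
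for the stationary distribution of the age of information and its
application to single-server queues,'' \emph{IEEE Trans. Inf. Theory},
vol.~65, no.~12, pp.~8305--8324, 2019.

\bibitem{KKZ}
G.~Kesidis, T.~Konstantopoulos, and M.~A. Zazanis, ``The distribution
of age-of-information performance measures for message processing
systems,'' arXiv:1904.05924, 2019.

\bibitem{JTWY}
Y.~Jiang, K.~Tokuyama, Y.~Wada, and M.~Yajima, ``Correlation
coefficient analysis of the age of information in multi-source
systems,'' arXiv:2009.11067, 2020.

\bibitem{AD}
M.~A. Abd-Elmagid and H.~S. Dhillon, ``Joint distribution of ages of
information in networks,'' arXiv:2205.07448, 2022.

\bibitem{DF}
P.~Diaconis and D.~Freedman, ``Iterated random functions,''
\emph{SIAM Rev.}, vol.~41, no.~1, pp.~45--76, 1999.

\bibitem{Hendricks}
W.~J. Hendricks, ``The stationary distribution of an interesting Markov
chain,'' \emph{J. Appl. Probab.}, vol.~9, pp.~231--233, 1972.

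\bibitem{Phatarfod}
R.~M. Phatarfod, ``On the transition probabilities of the move-to-front
scheme,'' \emph{J. Appl. Probab.}, vol.~31, 1994.

\bibitem{Fill}
J.~A. Fill, ``The move-to-front rule: A case study for two perfect
sampling algorithms,'' \emph{Probab. Eng. Inform. Sci.}, vol.~12, 1998.

\bibitem{RM}
C.~Rao and E.~Modiano, ``Age of broadcast and collection in spatially
distributed wireless networks,'' arXiv:2212.05094, 2022.

\bibitem{RL}
A.~Rizk and J.-Y. Le~Boudec, ``A Palm calculus approach to the
distribution of the age of information,'' arXiv:2204.04643, 2022.

\bibitem{Gossip}
R.~D. Yates, ``The age of gossip in networks,'' arXiv:2102.02893, 2021.

\bibitem{NIA}
R.~Nasser, I.~Issa, and I.~Abou-Faycal, ``Age distribution in arbitrary
preemptive memoryless networks,'' arXiv:2202.01297, 2022.

\bibitem{LP}
G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}.
Cambridge University Press, 2017.

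\end{thebibliography}

\end{document}
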